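# Exact Covers and the Hardness of Chvátal and Split Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols and Li used the closest vector problem to prove that dominance, non-membership and validity are NP-complete for Chvátal cuts and for split cuts, even on a simplicial cone. We obtain all six results, in the strong sense, from one elementary reduction from the exact cover problem. The reduction needs no lattice problem, no formula for split cuts and no equivalence between optimization and membership.

**Key words:** Exact cover, simplicial cone, Chvátal cut, split cut, elementary closure, NP-completeness.

## 1. Introduction

Let $P=\{x\in\mathbb R^n : Ax\le b\}$, with $A$ and $b$ integral. If $a\in\mathbb Z^n$ and $ax\le c$ holds on $P$, then $ax\le\lfloor c\rfloor$ is a *Chvátal cut* [6]. An inequality is a *split cut* [7] if, for some $(\pi,k)\in\mathbb Z^{n+1}$, it holds at every point of $P$ outside the open strip $k<\pi x<k+1$. We then say that it comes from the *disjunction* $(\pi,k)$. Every Chvátal cut is a split cut, from the disjunction $(a,\lfloor c\rfloor)$, and every split cut holds at the integer points of $P$. The points satisfying all cuts of one of these two families form the *elementary closure* of $P$ for that family.

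Each family gives rise to three decision problems. The *dominance problem* takes $P$ and an inequality with integer coefficients. It asks whether a single cut *dominates* the inequality, meaning that the inequality holds at all points of $P$ that satisfy the cut. The *validity problem* has the same input and asks whether the inequality holds on the elementary closure. The *membership problem* takes $P$ and a rational point of $P$, and asks whether the point lies in the elementary closure. When membership is called NP-complete in this literature, the statement concerns its complement, which we call *non-membership*.

Eisenbrand [11], extending a result of Caprara and Fischetti [4], proved that non-membership is NP-complete for Chvátal cuts. Caprara and Letchford [5] proved strong NP-completeness for split cuts, starting from max cut. The work closest to ours is that of Cornuéjols and Li [9], who treated all six problems with $P$ a simplicial cone. They compute where a cut meets the rays of the cone and then invoke the hardness of three versions of the closest vector problem: for the $l_\infty$-norm, for the $l_1$-norm, and for the $l_1$-norm with sign constraints. For validity they use the equivalence between optimization and membership. Mahajan and Ralphs [14] later gave another proof that recognizing split cuts is NP-complete. Hardness is also known for polytopes in the unit cube [8, 13], a restriction that we do not consider.

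In this paper we prove the theorem of [9] with one cone, one inequality and one point violating that inequality. If a given set system has an exact cover, a Chvátal cut dominates the inequality. If it has none, the point satisfies every split cut. These two facts give many-one reductions to all six problems at once.

Several ingredients have precedents. From [9] we take the use of a fractional apex on a coordinate axis, with a ray along that axis, to force one coefficient of the disjunction to be $\pm1$. We impose congruences modulo a number $N$ much as [4, 11] do modulo 2. Exact covers are a familiar source of hardness for lattice problems [1]. The alternative between a single cut and a surviving point appears, for example, in the work of Brugger and Schulz [3] on $\{0,\frac12\}$-cuts. The simplification comes from two observations. First, a split cut that removes a point of the cone removes the whole box between that point and the apex. Second, moving the apex from $\frac12$, as in [9], to $\frac1N$ makes this box force the relevant coefficients of the disjunction to be nonnegative. Chvátal and split cuts can therefore be handled together.

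The fact that the six problems lie in NP is left to the reader in [9]. For completeness, the appendix proves it for arbitrary $P$.

## 2. Connecting exact covers to dominance, membership and validity

Let $S_1,\dots,S_n$ be subsets of $\{1,\dots,m\}$. An *exact cover* is a set $I\subseteq\{1,\dots,n\}$ such that each $j\in\{1,\dots,m\}$ lies in $S_i$ for exactly one $i\in I$. The only hardness result we need is due to Karp [12].

**Lemma 1.** Deciding whether $S_1,\dots,S_n$ admit an exact cover is NP-complete.

Put $N=2n+4$. We work with points $z=(x_0,x_1,\dots,x_n,y_1,\dots,y_m)$ and denote the corresponding unit vectors by $e_0,e_1,\dots,e_n,f_1,\dots,f_m$. Let $C$ be defined by

$$
(1)\quad\begin{cases}
s_0:=Nx_0+\sum_{j=1}^m y_j-1\ \ge 0,\\[2pt]
s_i:=Nx_i-\sum_{j\in S_i}y_j\ \ge 0, & 1\le i\le n,\\[2pt]
y_j\ge 0, & 1\le j\le m.
\end{cases}
$$

The map $z\mapsto(s,y)$ is an affine bijection taking $C$ onto the nonnegative orthant, so $C$ is a full-dimensional simplicial cone. Its apex is $\beta=\frac1N e_0$, and its rays are generated by the integer vectors

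$$
e_0,\ e_1,\dots,e_n\qquad\text{and}\qquad r_j=Nf_j-e_0+\sum_{i:\,j\in S_i}e_i\quad(1\le j\le m).
$$

Indeed, adding $e_i$ increases $s_i$ by $N$, adding $r_j$ increases $y_j$ by $N$, and neither changes any other coordinate of $(s,y)$. Our inequality and our point are

$$
(2)\quad s_0+s_1+\dots+s_n\ \ge\ N-1
$$

and

$$
z^*=\beta+\frac12e_0+\frac1N\sum_{i=1}^n e_i+\sum_{j=1}^m r_j\ \in\ C.
$$

At $z^*$ the left side of (2) equals $\frac N2+n=N-2$. Thus $z^*$ violates (2).

**Lemma 2.** If there is an exact cover, then a Chvátal cut of $C$ dominates (2).

*Proof.* For an exact cover $I$, the variables $y_j$ cancel in the sum

$$
s_0+\sum_{i\in I}s_i=N\Big(x_0+\sum_{i\in I}x_i\Big)-1 .
$$

Hence $x_0+\sum_{i\in I}x_i\ge\frac1N$ holds on $C$, and $x_0+\sum_{i\in I}x_i\ge1$ is a Chvátal cut. At a point of $C$ satisfying this cut, the displayed sum is at least $N-1$. The remaining $s_i$ are nonnegative, so (2) holds. □

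**Lemma 3.** If $z^*$ violates a split cut of $C$, then there is an exact cover.

*Proof.* Let the cut be $az\le d$, from the disjunction $(\pi,k)$, and write $\pi_i=\pi e_i$ for $0\le i\le n$. Let $v$ be one of the generators $e_i$, $r_j$. The points $e_0+tv$ $(t=0,1,2,\dots)$ are integer points of $C$, so they satisfy the cut. Therefore $av\le0$.

It follows that every point $z$ of the box

$$
B=\beta+[0,\tfrac12]\,e_0+\sum_{i=1}^n[0,\tfrac1N]\,e_i+\sum_{j=1}^m[0,1]\,r_j\ \subseteq\ C
$$

has $az\ge az^*>d$. By the definition of a split cut,

$$
(3)\quad k<\pi z<k+1\qquad\text{for all } z\in B.
$$

We read the cover off from (3) at a few vertices of $B$.

* At $\beta$, (3) shows that $\pi_0\neq0$. Comparing $\beta$ with $\beta+\frac12e_0$ gives $|\pi_0|<2$. Since $(-\pi,-k-1)$ defines the same strip, we may assume $\pi_0=1$. Then $\pi\beta=\frac1N$, so $k=0$.
* At $\beta+\frac1Ne_i$ we get $1+\pi_i>0$, so $\pi_i\ge0$ for $1\le i\le n$.
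* At $\beta+\frac1N\sum_{i=1}^ne_i$ we get $1+\sum_{i=1}^n\pi_i<N$.
* Comparing $\beta$ with $\beta+r_j$ gives $|\pi r_j|<1$, so the integer $\pi r_j$ is zero. Hence $\sum_{i:\,j\in S_i}\pi_i\equiv1\pmod N$.

By the second and third items, the last sum lies between $0$ and $N-2$, so it equals $1$. Its terms are nonnegative integers, so exactly one of them is positive. As this holds for every $j$, the set $\{i\ge1:\pi_i>0\}$ is an exact cover. □

**Theorem 4.** For Chvátal cuts and for split cuts, the dominance, validity and non-membership problems are strongly NP-complete, even when $P$ is a simplicial cone.

*Proof.* Fix either family of cuts and consider the following statements.

(a) There is an exact cover.

(b) A cut of $C$ in the family dominates (2).

(c) Inequality (2) is valid for the elementary closure of $C$.

(d) The point $z^*$ is not in the elementary closure of $C$.

The family contains all Chvátal cuts, so (a) implies (b) by Lemma 2. The closure lies in $C$, because the inequalities (1) are themselves cuts, so (b) implies (c). Since $z^*$ violates (2), (c) implies (d). Every cut in the family is a split cut, so (d) implies (a) by Lemma 3. The four statements are therefore equivalent.

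The coefficients of (1) and (2) are integers of absolute value at most $N$, and $Nz^*$ is an integer vector with entries polynomially bounded in $n$ and $m$. By Lemma 1, deciding any of (b), (c), (d) is strongly NP-hard. The problems lie in NP by Corollary 6 below. □

## Appendix. Short certificates

We return to an arbitrary $P=\{x\in\mathbb R^n:Ax\le b\}$. We may assume $P\ne\emptyset$, since otherwise the problems are trivial. Call an integer vector *small* if its entries have absolute value at most $1+\sum_{i,j}|A_{ij}|+\sum_i|b_i|$. The next lemma uses the standard device of replacing multipliers $u$ by their fractional parts $\{u\}=u-\lfloor u\rfloor$; compare [15, Chapter 23] and [10].

**Lemma 5.** Every Chvátal cut is dominated by a Chvátal cut whose coefficients and right-hand side are small. Every split cut comes from a small disjunction.

*Proof.* For a Chvátal cut $ax\le\lfloor c\rfloor$, linear programming duality gives $u\ge0$ with $uA=a$ and $ub\le c$. The vector $\{u\}A$ is integral, so $\{u\}Ax\le\lfloor\{u\}b\rfloor$ is a small Chvátal cut. Adding $\lfloor u\rfloor Ax\le\lfloor u\rfloor b$ to it gives $ax\le\lfloor ub\rfloor\le\lfloor c\rfloor$.

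Now let $ax\le d$ be a split cut from $(\pi,k)$. Define the affine functions $s=b-Ax$, $g=\pi x-k$ and $h=ax-d$, and let $Q=\{x: s\ge0,\ h>0\}$. If $Q$ is empty, any disjunction will do, so assume it is not. We have $0<g<1$ on $Q$, and we seek a function with the same property and small integer coefficients.

We use Motzkin's transposition theorem [15, Section 7.8] in the following form. If a finite affine system $p_i\ge0$, $h>0$ has no solution, then $\sum_i u_ip_i+\alpha h+\gamma$ vanishes identically for some nonnegative $u_i,\alpha,\gamma$ with $\alpha+\gamma>0$. Apply this to the system defining $Q$ with $-g\ge0$ added, and again with $g-1\ge0$ added. Evaluating at a point of $Q$ shows that the added inequality has a positive multiplier in each case. After scaling, we obtain the identities

$$
g=us+\alpha h+\gamma,\qquad 1-g=vs+\alpha'h+\gamma',
$$

with nonnegative multipliers, $\alpha+\gamma>0$ and $\alpha'+\gamma'>0$. In particular, $us<g$ and $vs<1-g$ on $Q$.

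Choose $\theta\in[0,1]$ with $\theta\alpha=(1-\theta)\alpha'$, and put $\lambda=\theta u$ and $\mu=(1-\theta)v$. Taking $\theta$ times the first identity minus $1-\theta$ times the second gives $g=\varphi+\lambda s-\mu s$ for a constant $\varphi$. The function

$$
g'=g-\lfloor\lambda\rfloor s+\lfloor\mu\rfloor s=\varphi+(\{\lambda\}-\{\mu\})(b-Ax)
$$

has integer coefficients. On $Q$, both $g'$ and $\varphi$ lie between $g-\lambda s>0$ and $g+\mu s<1$. Thus $0<g'<1$ on $Q$. Also $0<\varphi<1$, so the last expression for $g'$ shows that its coefficients are small. □

**Corollary 6.** For both families, dominance, validity and non-membership are in NP.

*Proof.* To a small Chvátal cut $ax\le d$ associate the set $K=\{x\in P:ax\le d\}$. Such cuts can be recognized by testing whether $\max_{x\in P}ax<d+1$.

To a small disjunction associate the closed convex hull $K$ of $\{x\in P:\pi x\le k\}$ and $\{x\in P:\pi x\ge k+1\}$. If one of these two sets is empty, $K$ is the other. Otherwise, by a theorem of Balas [2], $K$ consists of the sums $x'+x''$ such that, for some $t\in[0,1]$,

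$$
Ax'\le tb,\quad \pi x'\le tk,\quad Ax''\le(1-t)b,\quad \pi x''\ge(1-t)(k+1).
$$

For either family we obtain finitely many convex sets $K\subseteq P$, each containing the closure and described by a linear system of polynomial size. By Lemma 5 every cut is valid for one of them, so their intersection is the closure.

An inequality is dominated by a cut exactly when it holds on some $K$. A point is outside the closure exactly when it is outside some $K$. Finally, apply Helly's theorem to the sets $K$ and the set of points violating a given inequality. It shows that the inequality holds on the closure exactly when it holds on the intersection of at most $n+1$ of the sets $K$. In each case the certificate is a list of at most $n+1$ small vectors, and it is checked by linear programming. □
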